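# Optimal Model Averaging on Networks: Learning in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized learning, an agent can replace its model in each round by the best weighted average of all the models its neighbors have sent. For Gaussian data, this is the Bayesian process of DeMarzo, Vayanos and Zwiebel. Mossel, Olsman and Tamuz proved that it stops within $2ND$ rounds on a graph with $N$ agents and diameter $D$. They conjectured convergence in $O(N)$ rounds, and asked about $O(N/d)$ for minimum degree $d$. We show that the worst-case time to reach a fraction $1-\epsilon$ of the precision of the global model is $\Theta\big((N/d)\log(1/\epsilon)\big)$, for $\epsilon$ down to $\exp(-N/(d+1))$. Both predicted rates are therefore correct at every fixed accuracy, and the logarithm cannot be removed. Moreover, after $t$ rounds every agent's model is worth the data of $\Omega(\min\{N,dt\})$ agents. The upper bounds need only second moments, and the latter also holds for nonlinear Bayesian agents.

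## 1. Introduction

*Model averaging* lets an agent profit from data that it never sees. For two agents with independent data, Grimberg et al. (2021) quantify this profit: a helper always deserves a positive weight, and the optimal weight equals the fraction by which the error falls.

By contrast, once an agent has averaged optimally, every model it has seen deserves the weight zero. This forces an exact correlation between its error and each of their errors. These correlations turn out to control the speed of learning in a whole network.

**Decentralized Learning.** Agents on a graph send models only to their neighbors. The same data then arrive along several routes, mixed with other data. Each agent minimizes its own current error, so it may discard information that a distant agent needs.

**The Question.** *How many rounds does optimal averaging need on the worst network?* Mossel et al. (2016) conjecture $O(N)$ in their Conjecture 5.1, and ask about $O(N/d)$ in their Open Problem 5.2. Their bound $2ND$ can be quadratic in $N$, and it gives no error guarantee before the process stops.

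**Contributions.** We prove that, with equal variances $\sigma^2$, every agent on every connected graph has expected squared error at most
$$\frac{\sigma^2}{N\left(1-\exp\left(-\frac{(d+1)t}{3100N}\right)\right)}$$
after $t\ge1$ rounds. This follows from an oracle inequality (Theorem 1) and from geometric convergence on the time scale $\sqrt{ND/(d+1)}$ (Theorem 2). These upper bounds are our main results.

Theorem 3 shows that the dependence on $N$, $d$ and the accuracy is optimal. As posed, the two questions concern exact convergence. The logarithm in Theorem 3 rules out that literal form, while both rates hold at any fixed accuracy.

Section 2 reviews earlier work and Section 3 defines the process. Section 4 contains the theorems, which Section 5 interprets. The lemmas are proved in the appendix.

## 2. Related Work

**Bayesian Learning with Gaussian Data.** DeMarzo et al. (2003) show that all agents reach the global mean within $N^2$ rounds. Mossel et al. (2016), the closest work, improve this to $2ND$, and to $D$ on trees and distance-transitive graphs. Dasaratha and He (2019) measure learning by an effective number of signals, as we do, for agents who each act once.

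**Agreement and Aggregation.** Aaronson (2005) bounds the time to agreement by charging squared disagreements to gains in accuracy. Hanson (2002) observes that a Bayesian cannot predict the direction of a future disagreement. Lemma 2 combines versions of both ideas. Kearns et al. (2025) derive accuracy from near-agreement, using the orthogonality of each agent's residual to its own features, and Bateni et al. (2026) sharpen their rates. Their agents predict once, along an acyclic graph.

**Acceleration.** Olshevsky (2017) designs a consensus protocol with running time $O(N\log(1/\epsilon))$. Our agents follow no designed protocol. Averaging orthogonal terms over a window and then restarting is familiar from conjugate gradient methods (Nemirovski and Yudin, 1983). Theorem 2 also uses the canonical path method (Diaconis and Stroock, 1991). The lower bound is inspired by the long two-agent dialogues of Geanakoplos and Polemarchakis (1982).

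## 3. Model and Assumptions

### 3.1 Setup

The agents form a connected undirected graph with $N\ge2$ vertices, diameter $D$ and minimum degree at least $d\ge1$. We write $B_v(s)$ for the ball of radius $s$ around $v$, which is empty if $s<0$.

All agents estimate the same scalar $\mu$. At time $0$, agent $v$ holds its empirical mean $\hat\mu_v(0)=\bar X_v$. By time $t\ge1$ it has *seen* the models $\hat\mu_w(s)$ with $w\in B_v(1)$ and $s<t$, and it forms $\hat\mu_v(t)$.

Let $\langle X,Y\rangle=\mathbb E[XY]$. The error, the expected squared error (ESE) and the precision are
$$z_v(t)=\hat\mu_v(t)-\mu,\qquad e_v(t)=\|z_v(t)\|^2,\qquad f_v(t)=1/e_v(t).$$
We abbreviate $z_v=z_v(0)$, and take all ESEs to be positive and finite.

**Definition 1 (Optimal averaging).** Under *optimal averaging*, $\hat\mu_v(t)$ minimizes the ESE among the linear combinations of seen models whose weights sum to one.

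For i.i.d. Gaussian data, this is the process of Mossel et al. (2016, proof of Theorem 2.1).

A model with error $z$ should give a helper with error $z'$ the weight
$$\alpha^\star=\frac{\|z\|^2-\langle z,z'\rangle}{\|z-z'\|^2}.$$
For orthogonal errors, this is the weight of Grimberg et al. (2021, Theorem 1). We require the numerator to vanish.

**Definition 2 (Saturation).** A process is *saturated* if
$$\langle z_v(t),z_w(s)\rangle=e_v(t)\qquad\text{for all } w\in B_v(1),\ s<t .$$

**Examples of Saturated Processes.** Optimal averaging is saturated. So is the exchange of posterior means from time $1$ on, for any common prior on a square-integrable $\mu$ and any data distribution. Indeed, the error of a posterior mean is orthogonal to the difference of any two models that the agent knows.

### 3.2 Assumptions on the Data

Theorem 1 allows arbitrary biases and correlations. The other results assume:

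**(U)** The local errors $z_v$ are pairwise orthogonal.

This holds for independent data with mean $\mu$ and finite variances. Under (U), the best weighted average of all local models is the *global model*, with precision $F=\sum_v f_v(0)$.

### 3.3 Problem Definition

**Definition 3 (Learning time).** Assume (U), equal variances and optimal averaging. Then $T(N,d,\epsilon)$ is the least $t$ such that $f_v(t)\ge(1-\epsilon)F$ for every agent, on every connected graph with at most $N$ agents and minimum degree at least $d$.

## 4. Theoretical Results

### 4.1 Prelude: Properties of Saturated Models

We rescale each error by its precision, setting $p_v(t)=f_v(t)z_v(t)$. Thus $\|p_v(t)\|^2=f_v(t)$.

**Lemma 1.** *In a saturated process, for $w\in B_v(1)$ and $s<t$,*
$$\langle p_v(t),z_w(s)\rangle=1,\qquad \langle p_v(t),p_w(s)\rangle=f_w(s),\qquad \|p_v(t)-p_w(s)\|^2=f_v(t)-f_w(s).$$
*Consequently, $f_u(s)\le f_v(t)$ whenever $s+\operatorname{dist}(u,v)\le t$.*

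The next lemma drives both upper bounds. Two neighbors share a record of their past disagreements, and saturation makes each new disagreement orthogonal to that record.

**Lemma 2.** *In a saturated process, let $\eta=\{v,w\}$ be an edge. Put $\delta_\eta(s)=p_v(s)-p_w(s)$ and $f_\eta(s)=\max\{f_v(s),f_w(s)\}$. The vectors $\delta_\eta(s)$ are pairwise orthogonal, and for $a\ge0$ and $\tau\ge1$,*
$$\Big\|\frac1\tau\sum_{s=a+1}^{a+\tau}\delta_\eta(s)\Big\|^2\le\frac{4\,\big(f_\eta(a+\tau)-f_\eta(a)\big)}{\tau^2}.$$

We also need two facts about graphs.

**Lemma 3.** *For every vertex $v$ and integer $k\ge0$, some subtree containing $v$ has at most $3k$ edges and at least $\frac12\min\{N,(k+2)(d+1)\}$ vertices within distance one of it.*

**Lemma 4.** *We have $D\le3N/(d+1)$. For every vertex $v$, there are paths $\gamma_u$ from $v$ to each vertex $u$, of length at most $5D$, such that the numbers $N_\eta=|\{u:\eta\in\gamma_u\}|$ satisfy*
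$$\sum_\eta\min\Big\{1,\frac{N_\eta}{d+1}\Big\}\le\frac{7N}{d+1}.$$

### 4.2 Expected Squared Error

We compare an agent with any weighted average that could be collected along a tree.

Let $\mathcal T$ be a subtree with root $v$ and depth at most $\lambda$. To each agent $x$ within distance one of $\mathcal T$, assign a weight $a_x$ and a tree vertex $u(x)\in B_x(1)$. The weights sum to one. Put $Z=\sum_xa_xz_x$. For a tree edge $\eta$, let $Z_\eta$ be the part of this sum for which $u(x)$ lies below $\eta$.

**Theorem 1.** *In every saturated process, for $t>\lambda$,*
$$\sqrt{e_v(t)}\le\|Z\|+\frac{2}{t-\lambda}\sum_{\eta\in\mathcal T}\|Z_\eta\| .$$

*Proof of Theorem 1.* Orient each $\delta_\eta$ as child minus parent. For $s\ge1$, Lemma 1 and telescoping along the tree give
$$1=\sum_xa_x\langle p_{u(x)}(s),z_x\rangle=\langle p_v(s),Z\rangle+\sum_\eta\langle\delta_\eta(s),Z_\eta\rangle .$$
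Average this identity over $s=1,\dots,t-\lambda$. By Lemma 1, $\|p_v(s)\|^2\le f_v(t)$ and $f_\eta(t-\lambda)\le f_v(t)$. Lemma 2 and the Cauchy–Schwarz inequality then yield
$$1\le\sqrt{f_v(t)}\,\Big(\|Z\|+\frac2{t-\lambda}\sum_\eta\|Z_\eta\|\Big).\qquad\square$$

**Corollary 1.1.** *Assume (U) and $e_x(0)\le\sigma^2$ for all $x$. In every saturated process, for all $v$ and $t\ge1$,*
$$e_v(t)\le\frac{72\,\sigma^2}{\min\{N,(d+1)t\}} .$$

*Proof of Corollary 1.1.* Take the tree of Lemma 3 with $k=\lfloor t/9\rfloor$, and set $\lambda=3k$. Give equal weights to the $m\ge\min\{N/2,(d+1)t/18\}$ agents within distance one of it. Then $\|Z\|$ and all $\|Z_\eta\|$ are at most $\sigma/\sqrt m$. Since $t-\lambda\ge6k$, Theorem 1 gives $e_v(t)\le4\sigma^2/m$. $\square$

### 4.3 Convergence to the Global Model

Let $\rho(t)=\max_v\,(F-f_v(t))$ be the largest missing precision.

**Theorem 2.** *Assume (U), with arbitrary variances. Under optimal averaging, for all $a\ge0$ and $\tau\ge1$,*
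$$\rho(a+\tau)\le\frac{140\,ND}{(d+1)\,\tau^2}\,\rho(a).$$
*In particular, $\rho(t)\le4^{-\lfloor t/\tau_0\rfloor}F$, where $\tau_0=\big\lceil24\sqrt{ND/(d+1)}\big\rceil\le43N/(d+1)$.*

*Proof of Theorem 2.* Put $p^\star=\sum_xp_x(0)$ and $r_u(s)=p^\star-p_u(s)$. By (U), $\|p^\star\|^2=F$ and $\langle p^\star,z_x\rangle=1$ for all $x$. Every $z_u(s)$ is a combination of the $z_x$ with weights summing to one, so $\langle p^\star,p_u(s)\rangle=f_u(s)$. Lemma 1 now gives
$$\langle r_u(s),r_u(t)\rangle=F-f_u(t)\quad(s\le t),\qquad\quad\langle r_u(s),z_x\rangle=0\quad(s\ge1,\ u\in B_x(1)).\tag{1}$$
In particular, no precision exceeds $F$.

Let a bar denote the average over $s=a+1,\dots,a+\tau$, and fix an agent $v$. By (1), $\langle\bar r_v,r_v(a+\tau)\rangle=\|r_v(a+\tau)\|^2$. This identity and Lemma 2 give, respectively,
$$F-f_v(a+\tau)\le\|\bar r_v\|^2,\qquad\|\bar\delta_\eta\|^2\le4\rho(a)/\tau^2 .\tag{2}$$

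Write $Y^x$ for the coordinate of $Y$ along $z_x/\|z_x\|$, and take the paths of Lemma 4. If $u\in B_x(1)$, then $\bar r_u^{\,x}=0$ by (1). Telescoping along $\gamma_u$ gives
$$(\bar r_v^{\,x})^2\le5D\sum_{\eta\in\gamma_u}(\bar\delta_\eta^{\,x})^2 .$$
Average this over $u\in B_x(1)$. The fraction of these paths that use $\eta$ is at most $\min\{1,N_\eta/(d+1)\}$. Summing over $x$, we obtain
$$\|\bar r_v\|^2\le5D\sum_\eta\min\Big\{1,\frac{N_\eta}{d+1}\Big\}\|\bar\delta_\eta\|^2\le5D\cdot\frac{7N}{d+1}\cdot\frac{4\rho(a)}{\tau^2}.$$
With (2), this proves the first claim. The second uses $140/24^2<1/4$ and $D\le3N/(d+1)$. $\square$

**Corollary 2.1.** *Under (U), equal variances and optimal averaging,*
$$f_v(t)\ge F\Big(1-\exp\Big(-\frac{(d+1)t}{3100N}\Big)\Big).$$

*Proof of Corollary 2.1.* Put $M=N/(d+1)$. For $t\le43M$, Corollary 1.1 gives $f_v(t)/F\ge\min\{1,t/M\}/72\ge t/(3100M)$. For $t>43M$, Theorem 2 gives $1-f_v(t)/F\le2^{-t/(43M)}$. $\square$

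### 4.4 Worst-Case Learning Time

On some networks, the missing precision decays no faster than Theorem 2 predicts.

**Lemma 5.** *Let $R\ge1$, $c\ge R+6$ and $d\ge1$ be integers. There is a connected graph with at most $344c(d+1)$ agents and minimum degree at least $d$ on which, in the setting of Definition 3,*
$$\rho\big(R(2c-2)\big)>\exp(-12-7R)\,F .$$

**Theorem 3.** *Let $M=N/(d+1)\ge4000$ and $\exp(-M)\le\epsilon\le1/2$. Then, with absolute constants,*
$$T(N,d,\epsilon)=\Theta\big(M\log(1/\epsilon)\big).$$

*Proof of Theorem 3.* Theorem 2 gives $T\le43M\lceil\log_4(1/\epsilon)\rceil$. For the lower bound, put $L=\ln(1/\epsilon)\le M$.

**If $L<1000$,** arrange $\lfloor M\rfloor$ cliques of size $d+1$ in a row, and join consecutive cliques completely. At time $t$, a model in the first clique depends on at most $t+1$ cliques. Hence $T\ge\lfloor M\rfloor/2-1=\Omega(ML)$.

**Otherwise,** take $c=\lfloor M/344\rfloor$ and $R=\lfloor L/1000\rfloor$. Then $1\le R\le c-6$ and $12+7R\le L$. Lemma 5 gives $T>R(2c-2)=\Omega(ML)$. $\square$

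## 5. Implications of our Findings

### 5.1 Comparison with the Known Bound

The table gives the order of the guaranteed time to reach 99% of the global precision.

| Network | Mossel et al. (2016) | Theorem 2 |
|---|---|---|
| Arbitrary | $N^2$ | $N$ (optimal) |
| Minimum degree $d$ | $N^2/d$ | $N/d$ (optimal) |
| Diameter $D$ | $ND$ | $\sqrt{ND}$ |

Theorem 3 and the $N^2$ stopping bound together cover every accuracy on unrestricted graphs. For large $N$ and $\epsilon\le1/2$,
$$T(N,1,\epsilon)=\Theta\big(N\min\{\log(1/\epsilon),N\}\big).$$

### 5.2 The Role of Memory

Orthogonality in Lemma 2 requires that both ends of an edge remember what they exchanged. With only the triangle inequality, the denominator $\tau^2$ would become $\tau$. The time scale in Theorem 2 would then be $ND/(d+1)$ instead of its square root.

## 6. Conclusion

Optimal averaging reaches any fixed accuracy in $O(N/d)$ rounds on every connected network. In the worst case, each further digit of accuracy costs the same order of time. The upper bounds rest on one property: no agent can gain by averaging with a model it has already seen.

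**Outlook.** We do not know whether $\sqrt{ND}$ is optimal when $D$ is much smaller than $N$. Our proofs need two-way edges. Like the optimal two-agent weight, the process also presumes known second moments.

# Appendix: Lemma Proofs

## A. Lemmas in Section 4.1

*Proof of Lemma 1.* Divide the identity in Definition 2 by $e_v(t)$, and then by $e_w(s)$. Expanding the square gives the third identity. It implies $f_w(s)\le f_v(t)$, which we iterate along a shortest path. $\square$

*Proof of Lemma 2.* For $x\in\{v,w\}$ and $s<t$, Lemma 1 gives $\langle\delta_\eta(t),p_x(s)\rangle=f_x(s)-f_x(s)=0$. Hence $\delta_\eta(t)\perp\delta_\eta(s)$.

Choose $x\in\{v,w\}$ with $f_x(s-1)=f_\eta(s-1)$. By Lemma 1, both $p_v(s)$ and $p_w(s)$ have squared distance at most $f_\eta(s)-f_\eta(s-1)$ from $p_x(s-1)$. Thus $\|\delta_\eta(s)\|^2\le4(f_\eta(s)-f_\eta(s-1))$. Sum over $s$ and use orthogonality. $\square$

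*Proof of Lemma 3.* Call a vertex covered if it is within distance one of the tree. The tree $\{v\}$ covers at least $d+1$ vertices. While fewer than $N/2$ are covered, we show that at most three new edges cover at least $(d+1)/2$ more.

If some vertex is at distance three from the tree, attach it. Its whole closed neighborhood is new.

Otherwise, any vertex can be attached with at most two edges. Suppose that every closed neighborhood had fewer than $(d+1)/2$ uncovered vertices. Then each uncovered vertex would have more than $(d+1)/2$ covered neighbors, and each covered vertex fewer than $(d+1)/2$ uncovered ones. Counting the edges between the two classes shows that most vertices would be covered, a contradiction. $\square$

*Proof of Lemma 4.* Vertices at pairwise distance at least three have disjoint closed neighborhoods, so there are at most $N/(d+1)$ of them. Taking every third vertex of a shortest path gives the bound on $D$.

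Let $S\ni v$ be a maximal set of this kind. Every vertex is within distance two of $S$. For each $s\in S\setminus\{v\}$, fix a *hop*: three steps towards $v$, then at most two steps into $S$. A hop ends strictly closer to $v$ than it starts.

From $u$, take at most two steps into $S$, follow hops to $v$, and erase loops. There are at most $\max\{D-2,0\}$ hops, so the length is at most $5D$. The edges of all hops contribute at most $5|S|$ to the sum. Each path has at most two other edges, and these contribute at most $2N/(d+1)$ in total. $\square$

## B. Lemma in Section 4.4

We build a network in which certain agents first learn plain sums of data. We then construct a direction in data space that stays invisible to them for a long time.

### B.1 Transmission Along Paths

We allow integer sample sizes $n_v$, so that $\|z_v\|^2=1/n_v$. Identify $\sum_v\varphi(v)n_vz_v$ with the function $\varphi$ on the vertices. Then $\langle\varphi,\psi\rangle=\sum_vn_v\varphi(v)\psi(v)$ and $p^\star=\mathbf 1$. Write $[A]$ for the indicator of a set or vertex $A$. By Lemma 1, $p_v(t)$ is the orthogonal projection of $\mathbf 1$ onto
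$$K_v(t)=\operatorname{span}\big(\{[v]\}\cup\{p_w(s):w\in B_v(1),\ s<t\}\big).$$

**Reduction to Sample Sizes.** Replace each $v$ by a clique of $(d+1)n_v$ agents of equal variance, and join adjacent cliques completely. By induction on $t\ge1$, the space of each copy of $v$ is invariant under permutations within cliques, and its functions that are constant on cliques form $K_v(t)$. The projection of $\mathbf 1$ is therefore unchanged, and so is $\rho(t)/F$. It thus suffices to prove the bound of Lemma 5 on a graph with $F=\sum_vn_v\le344c$.

We say that $v$ *knows* a function at time $t$ if it lies in $K_v(t)$. It knows a set or a vertex if it knows the indicator. If $v$ knows $u$, then $p_v(t)$ equals $1$ at $u$.

Functions in $K_v(t)$ vanish outside $B_v(t)$. If $v$ knows $B_v(t)$ at time $t$, then $p_v(t)=[B_v(t)]$, and we call $v$ *exact* at that time.

Let $X\ni v$ be a vertex set, and let $\partial X$ be its set of outside neighbors. Induction on $t$ gives
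$$K_v(t)\subseteq\operatorname{span}\big(\{[u]:u\in X\cap B_v(t)\}\cup\{p_u(s):u\in\partial X,\ s\le t-\operatorname{dist}(u,v)\}\big).\tag{3}$$

The next lemma extends the positivity of $\alpha^\star$ to overlapping samples.

**Lemma 6.** *Take two families of nonempty sets, each consisting of pairwise disjoint sets. The projection of $\mathbf 1$ onto the span of their indicators is positive at every vertex $u$ that lies in exactly one of the sets.*

*Proof.* Let $C_0\ni u$ be that set. Distinct components of the intersection graph span orthogonal spaces, so we keep only the component of $C_0$. The coefficients $\alpha$ of the projection solve $(I+P)\alpha=\mathbf 1$, where $P_{CC'}=\|[C\cap C']\|^2/\|[C]\|^2$ off the diagonal and $P_{CC}=0$.

The matrix $P$ is irreducible and substochastic, and row $C_0$ sums to less than one. Its spectral radius is therefore below one, and $\alpha=\sum_{j\ge0}P^{2j}(\mathbf 1-P\mathbf 1)$. All terms are nonnegative, and the first is positive at $C_0$. $\square$

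**Lemma 7.** *Let $v_0,\dots,v_J$ be a shortest path. Suppose that $v_2,\dots,v_{J-1}$ have degree two, and that all neighbors of $v_1$ except $v_2$ lie in $B_{v_0}(1)$. Then $v_a$ knows $v_j$ at time $j-a$, for all $a\le j$.*

*Proof.* We use induction on $s=j-a$, the cases $s\le1$ being clear. By (3) with $X=\{v_{a+1},\dots,v_{j-1}\}$, the function $p_{v_{a+1}}(s-1)$ lies in $K_{v_a}(s-1)+\mathbb R[v_j]$. It equals $1$ at $v_j$, where $K_{v_a}(s-1)$ vanishes. Hence it reveals $[v_j]$. $\square$

**Lemma 8.** *Let $b=v_0,\dots,v_\ell=g$ be a path whose inner vertices have degree two, and let $S\ge0$. Suppose that for each $0\le s\le S$, agent $b$ is exact at time $s$, and some vertex is at distance $s$ from $b$ and $\ell+s$ from $g$. Suppose the same with $b$ and $g$ exchanged, for $0\le s<\ell+S$. Then $g$ knows $B_b(S)$ at time $\ell+S$.*

*Proof.* For $0<a<\ell$ and $t\le a+S$, we claim that $K_{v_a}(t)$ is generated by

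- the inner vertices within distance $t$ of $v_a$,
- the balls $B_b(s)$ with $s\le t-a$,
- the balls $B_g(s)$ with $s\le t-\ell+a$.

One inclusion is (3). For the other, we use induction on $t$. At most one generator is new on each side. We treat the side of $b$, as the other is analogous.

If $a=1$, the new generator is received directly. Otherwise, it is the only generator of $K_{v_{a-1}}(t-1)$ outside $K_{v_a}(t-1)$. It contains a vertex $u$ at distance $t$ from $v_a$: either $v_{a-t}$, or the vertex that the hypothesis provides for $s=t-a$. No other generator of $K_{v_{a-1}}(t-1)$ contains $u$.

Replace the balls by spheres, and remove from these spheres the inner vertices that are generators. We obtain two families as in Lemma 6. Thus $p_{v_{a-1}}(t-1)$ is positive at $u$, and it reveals the new generator.

The same step with $a=\ell$ shows that $g$ learns the inner vertices, and then the balls around $b$. $\square$

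### B.2 The Network

Put $\ell=2c-2$. There are four *stations* $i\in\mathbb Z_4$. Station $i$ has a triangle of *hubs* $H_i=\{h_i,o_i^+,o_i^-\}$. For each sign $\theta$, a path $x_i^\theta(1),\dots,x_i^\theta(2\ell)$, called a *tail*, hangs from $o_i^\theta$.

Consecutive stations $i,i'$ are joined by a *link* of nine disjoint paths, called *lines*. At either station, the nine endpoints of the link are called *ports*. They form a clique and are adjacent to all three hubs. A hub *taps* a line if it is also adjacent to the vertex that follows the port. The lines are as follows.

| Number of lines | Length | Tapped by |
|---|---|---|
| one (the *trunk*) | $\ell$ | no hub |
| one per sign $\theta$ | $\ell+1$ | $o_i^\theta$ |
| one per sign $\theta$ | $\ell+1$ | $o_{i'}^\theta$ |
| one per sign $\theta$ | $\ell+2=2c$ | $o_i^\theta$ and $o_{i'}^\theta$ |
| one per sign $\theta$ | $\ell+3=2c+1$ | $o_i^\theta$ and $o_{i'}^\theta$ |

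The graph has $104c$ vertices. For $j\ge1$ we have $B_{h_i}(j)\subseteq B_{o_i^\theta}(j)$, and we put
$$A_i^\theta(j)=B_{o_i^\theta}(j)\setminus B_{h_i}(j),\qquad m_i(j)=[A_i^+(j)]-[A_i^-(j)].$$
For $j\le\ell$, the set $A_i^\theta(j)$ has seven elements: $x_i^\theta(j)$, and the vertex $j$ steps from the port on each of the six lines tapped by $o_i^\theta$.

Define positions $j_{-1}=j_0=c$, $j_{2a-1}=c+a$ and $j_{2a}=c-a$. Then
$$\{2c-j_q,\ 2c+1-j_q\}=\{j_{q-1},j_{q+1}\},\tag{4}$$
and $6\le j_q\le\ell-4$ for $q\le2R$. Let $U_q=\bigcup_{i,\theta}A_i^\theta(j_q)$.

Eight vertices of $U_0$ are *heavy*: the four vertices $x_i^+(c)$, and the midpoints of the four lines with length $2c$ and sign $-$. They lie in no other $U_q$.

Let $W=\lceil c/R\rceil$. Heavy vertices have sample size $2W$, the other vertices of $U_0\cup\dots\cup U_R$ have sample size $W$, and all others have sample size $1$. Hence
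$$F\le104c+56(R+1)W+8W\le344c .$$

Rotations and reflections of $\mathbb Z_4$ preserve the graph and the sample sizes. Exchanging the signs is also a graph automorphism. We call a function *odd* if this exchange negates it. For odd $\varphi$ and a set $B$ invariant under the exchange,
$$\langle\varphi,[B]\rangle=W\sum_{v\in B\text{ heavy}}\varphi(v).\tag{5}$$

### B.3 The Early Rounds

Put $t_0=2\ell-2$.

**Lemma 9.** *All hubs are exact up to time $t_0$. At time $t_0$, each hub of station $i$ knows the inner vertices of all lines in its two links, the vertices $x_i^\theta(j)$ for $j\le\ell$, and the functions $m_{i\pm1}(j)$ for $1\le j\le\ell-4$.*

*Proof.* We first describe the balls. Fix station $i$ and one of its links. Number each line $\pi(0),\pi(1),\dots$ from its port at $i$. Let $b_\pi=\pi(J_\pi)$ be its first vertex adjacent to a hub of the far station, and write $b$ for this vertex on the trunk.

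The trunk and the two lines tapped only at the far end have $J_\pi=\ell$. We call them *carriers*. The other lines satisfy
$$\ell+1\le J_\pi\le\ell+\operatorname{dist}(b,b_\pi)\le\ell+2.\tag{6}$$

Let $g$ be a hub of station $i$, or a port of this link at $i$. Define two sets.

- $I_g(t)$ contains all $\pi(j)$ with $j\le\min\{t-1,J_\pi\}$. It also contains $\pi(t)$ if $t\le J_\pi$ and either $g=\pi(0)$, or $g$ taps $\pi$ and $t\ge1$.
- $\Phi_g(t)$ is $B_{b_\pi}(t-\ell)$ if $g$ is the port of a carrier $\pi$, and $B_b(t-\ell-1)$ otherwise.

For $t\le t_0$, the part of $B_g(t)$ in or beyond this link is $I_g(t)\cup\Phi_g(t)$. Indeed, $g$ reaches $b$ within $\ell+1$ steps. It reaches no $b_\pi$ in fewer steps, except along its own carrier. All far ports and far hubs are within distance one of $b$, and within distance two of every $b_\pi$.

The radii of the sets $\Phi_g(t)$ are at most $\ell-2$, so the parts belonging to the two links are disjoint. Let $Q(s)$ consist of the vertices within distance $s$ of $H_i$ that are not in or beyond the fixed link. For a port $g$,
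$$B_g(t)=Q(t-1)\sqcup\big(I_g(t)\cup\Phi_g(t)\big).\tag{7}$$
This description and (6) also show that Lemma 7 applies to each line up to $b_\pi$, starting from its port or its tapping hub. It applies to the tails as well.

We now use induction on $t\le t_0$, for all stations and links together. The claim is that at time $t$, every such $g$ knows:

- **(a)** each $\pi(j)$ with $j\le\min\{t-1,J_\pi\}$, and $B_{b_\pi}(s)$ for each carrier $\pi$ and $s\le t-\ell-1$;
- **(b)** $Q(s)$ for $s\le t-1$; if $g$ is a hub and $t\ge1$, also each hub in $H_i$ and each $x_i^\theta(j)$ with $j\le t-1$;
- **(c)** $B_g(t)$.

The case $t=0$ is trivial.

**For (a),** note that $g$ receives the ball of radius $t-1$ of every port $\pi(0)$. Use (7), and subtract what $g$ knew at time $t-1$. For a carrier with $t-1\ge\ell$, this leaves $B_{b_\pi}(t-1-\ell)$. In every other case with $t-1\le J_\pi$, it leaves $\pi(t-1)$, which is not in $B_b(t-\ell-2)$ by (6).

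**For (b),** a hub learns the other hubs at time $1$. For $t\ge2$, it obtains $A_i^\theta(t-1)$ as the difference of two hub balls. It removes the line vertices by (a), which leaves $x_i^\theta(t-1)$. Then (a) for the other link gives $Q(t-1)$.

A port knows the union of the three hub balls of radius $t-1$. For $t=1$ this is clear, and for $t\ge2$ the union has indicator $p_{o_i^+}(t-1)+p_{o_i^-}(t-1)-p_{h_i}(t-1)$. By (a), the port can remove the part in or beyond its own link.

**For (c),** Lemma 7 and (a) give every vertex of $I_g(t)$, and Lemma 7 gives $x_i^\theta(t)$ to $o_i^\theta$. By (a), $g$ also knows $\Phi_g(t)$, unless it is the port of a carrier $\pi$ and $t\ge\ell$. In that case we apply Lemma 8 to the path from $b_\pi$ to $g$, with $S=t-\ell\le\ell-2$. Its hypotheses hold for the following reasons.

The port $g$ is exact before time $t$ by induction. So is $b_\pi$ if $\pi$ is the trunk, because it is then a port. Otherwise, let $o$ be the far hub that taps $\pi$. For $1\le s\le\ell-2$,
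$$B_{b_\pi}(s)=B_o(s-1)\cup\{\text{the last }s+2\text{ vertices of }\pi\}.\tag{8}$$
For $s\le S$, the vertex $b_\pi$ knows this set at time $s$. It is adjacent to $o$ and to the far port, and Lemma 7 applies from the far station.

Finally, each of $b_\pi$ and $g$ is adjacent to a hub that has a tail and is at distance $\ell+1$ from the other. The endpoint, that hub and its tail provide the vertices required by Lemma 8. This completes the induction.

At time $t_0$, statements (a) and (b) give the single vertices listed in the lemma. By (a) and (8), each hub also knows $B_{o_{i\pm1}^\theta}(j)$ for $1\le j\le\ell-4$. The difference between the two signs is $m_{i\pm1}(j)$. $\square$

### B.4 The Late Rounds

Let $L_i$ consist of the hubs, the tails and both links of station $i$. Applying (3) to $X=L_i$ gives the following rule.

**(∗)** If $\varphi$ vanishes on $L_i$ and is orthogonal to $p_g(s)$ for all $g\in H_{i\pm1}$ and $s\le t-\ell$, then $\varphi\perp K_g(t)$ for all $g\in H_i$.

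By Lemma 9, for $g\in H_i$ and $s\le t_0$, the function $p_g(s)$ is a single hub, or $[B_{h_i}(s)]$, or $[B_{h_i}(s)]+[A_i^\theta(s)]$.

The next lemma says that asymmetry between the signs crosses at most one set $U_q$ every $\ell$ rounds.

**Lemma 10.** *Let $a\ge0$ and $a+1\le q\le2R-a$. Every odd function supported on $U_q$ is orthogonal to $p_g(t)$, for all hubs $g$ and $t_0\le t<t_0+a\ell$.*

*Proof.* The case $a=0$ is empty. Assume the claim for $a$. Let $\varphi$ be odd and supported on $U_q$, where $a+2\le q\le2R-a-1$. Let $g\in H_i$ and $t_0\le t<t_0+(a+1)\ell$.

The restrictions of the functions $m_{i\pm1}(j)$ to the complement of $L_i$ have disjoint supports. By (4), only those with $j\in\{j_{q-1},j_q,j_{q+1}\}$ can meet $U_q$. Subtract from $\varphi$ its restriction to $L_i$ and its projections onto these six functions. This gives $\varphi=\psi+\varphi'$, where $\psi$ is the subtracted part.

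Both terms are odd and supported on $U_{q-1}\cup U_q\cup U_{q+1}$, which contains no heavy vertex. The hub $g$ knows $\psi$ by Lemma 9. Hence $\langle\psi,p_g(t)\rangle=\langle\psi,\mathbf 1\rangle=0$ by (5).

The function $\varphi'$ vanishes on $L_i$ and on all hubs. It is orthogonal to every $m_{i\pm1}(j)$, and by (5) to every invariant set. It is therefore orthogonal to the functions $p_{g'}(s)$ with $g'\in H_{i\pm1}$ and $s\le t_0$. The induction hypothesis extends this to $s<t_0+a\ell$. By (∗), $\langle\varphi',p_g(t)\rangle=0$. $\square$

*Proof of Lemma 5.* Define
$$y_0=1,\qquad y_1=-13,\qquad y_{q+1}=-9y_q-y_{q-1},\qquad w_i=\sum_{q=0}^Ry_q\,m_i(j_q).$$
Then $|y_q|\le13^q$. Define odd functions $k_i$ by
$$k_i=\begin{cases}w_a&\text{on the tails of each station }a\ne i,\\ (2w_a+w_{i+2})/3&\text{on the link between }a=i\pm1\text{ and }i+2,\\ 0&\text{elsewhere.}\end{cases}$$
Substitution on each tail and link shows that
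$$k_{i-1}+k_{i+1}-2k_i=-(w_{i-1}+w_{i+1})\quad\text{outside }L_i .\tag{9}$$
By Lemma 9, the hubs of station $i$ therefore know $k_{i-1}+k_{i+1}-2k_i$ from time $t_0$ on.

Obtain $\tilde k_i$ from $k_i$ by setting it to zero on the sets $A_{i\pm1}^\theta(j_R)$ and $A_{i\pm1}^\theta(j_{R+1})$. It vanishes on $L_i$, and $\tilde k_i-k_i$ is odd and supported on $U_R\cup U_{R+1}$. Both $k_i$ and $\tilde k_i$ equal $1$ at three heavy tail vertices, $-1$ at two heavy midpoints, and $0$ at the other heavy vertices. By (5),
$$\langle k_i,\mathbf 1\rangle=\langle\tilde k_i,\mathbf 1\rangle=W.\tag{10}$$

We claim that
$$\langle\tilde k_i,p_g(t)\rangle=0\qquad\text{for all }i,\ g\in H_{i\pm1},\ t<t_0+(R-1)\ell .\tag{11}$$
By symmetry, it suffices at each time to treat $i=0$ and $g\in H_1$.

**Early rounds, $t\le t_0$.** Let $0\le q<R$ and put $y_{-1}=y_0$. Four vertices of $A_1^\theta(j_q)$ lie outside $L_0$: one on a tail, one on a singly tapped line, and two on doubly tapped lines. By (4), the values of $\tilde k_0$ at these vertices sum to
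$$\theta\Big(y_q+\frac{2y_q}3+\frac{2y_q+y_{q-1}}3+\frac{2y_q+y_{q+1}}3\Big)=\frac\theta3\,(9y_q+y_{q-1}+y_{q+1}).$$
This is zero for $q\ge1$. For $q=0$, one of the four vertices is heavy and counts twice. It adds $\theta y_0$, so the total is $\theta(13y_0+y_1)/3=0$.

On all other sets $A_1^\theta(j)$ with $j\le t_0$, the function $\tilde k_0$ vanishes. Thus it is orthogonal to all of these sets, and it also vanishes on the hubs.

Heavy vertices enter the invariant set $B_{h_1}(t)$ in two groups.

- At distance $c+1$ lie $x_1^+(c)$ and the two heavy midpoints in $L_1$. The values of $\tilde k_0$ there are $1,0,-1$.
- At distance $\ell+2+c$ lie $x_0^+(c)$, $x_2^+(c)$ and the other two heavy midpoints. The values there are $0,1,0,-1$.

The vertex $x_3^+(c)$ is farther away than $t_0$. By (5), $\tilde k_0\perp[B_{h_1}(t)]$. This proves (11) for $t\le t_0$.

**Late rounds, $t>t_0$.** Assume (11) at all earlier times, and write $p=p_g(t)$. By (∗), $\langle\tilde k_1,p\rangle=0$. Lemma 10 with $a=R-1$ gives $\langle\tilde k_i-k_i,p\rangle=0$ for all $i$. Since $g$ knows $k_0+k_2-2k_1$, equation (10) yields
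$$\langle\tilde k_0+\tilde k_2,p\rangle=\langle k_0+k_2-2k_1,p\rangle=\langle k_0+k_2-2k_1,\mathbf 1\rangle=0 .$$
The reflection that fixes station $1$ fixes $g$, and hence $p$. It exchanges $\tilde k_0$ and $\tilde k_2$. Their inner products with $p$ are thus equal, so both vanish. This proves (11).

**Conclusion.** Let $g\in H_0$ and $t=R\ell$. By (11) and (∗), $\tilde k_0\perp p_g(t)$. Also, $\|\tilde k_0\|^2\le169^RF$. By (1), (10) and the Cauchy–Schwarz inequality,
$$\frac{\rho(t)}F\ge\frac{\|\mathbf 1-p_g(t)\|^2}{F}\ge\frac{W^2}{169^RF^2}\ge\frac1{(344R)^2\,169^R}>\exp(-12-7R).\qquad\square$$
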